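# The Four Phases of KL-Regularized Dynamic Regret: Near-Minimax Rates at Every Temperature in Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent regularized toward a learned prior keeps trying actions that have stopped working, so it can notice when they work again. The dynamic-regret analysis of the sliding-window planner SWOP (Chen, Zhou, and Li, 2026) does not use this effect, and it gives the same rate as unregularized learning. We determine the minimax expected regret in that model at every temperature $\alpha>0$, for tabular MDPs with horizon $H$, $K$ episodes, and a known variation budget $K^{-1/2}\le V\le K$. For the worst-case prior, and up to factors polynomial in $H$, $\log K$, and the numbers of states and actions, it is

$$
\min\left\{K^{2/3}V^{1/3},\ \ \sqrt{\frac{KV}{\alpha}},\ \ \frac{K^{1/3}V^{2/3}}{\alpha}+\frac{V}{\alpha^{2}}\,e^{H\min\{V,1\}/\alpha}\right\}.
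$$

As $K$ grows, its exponent takes the values $2/3$, $1/2$, $0$, and $1/3$, in that order. A suitably tuned SWOP attains the first two phases. A variant with local windows attains the last two without knowing $V$. The exponential term is the cost of unnoticed improvements: it disappears when transitions are fixed and rewards never increase.

## 1 Introduction

A web agent with a frozen skill library must keep deciding which of its skills still work. Chen, Zhou, and Li (2026) model this task as a sequence of drifting MDPs, with a KL penalty of weight $\alpha$ toward the preferences of the library. Their planner SWOP has dynamic regret $\widetilde O(K^{2/3}(V+1)^{1/3})$ when its window is tuned to the variation budget $V$. They give no lower bound.

Existing theory suggests that this rate can be improved, but does not say by how much. The KL penalty makes small estimation errors cost only their square (Zhao et al., 2025), and a sequence of variation $V$ can be forecast with total squared error about $K^{1/3}V^{2/3}$ (Baby and Wang, 2019). However, the agent receives data only on the actions it takes. The regularized optimum may take an action with probability about $e^{-H/\alpha}$, and an improvement in that action can then go unnoticed for a long time.

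We determine how these two effects combine. Two further phases lie between the unregularized rate and the forecasting rate. In the first, the agent pays to check neglected actions, and its regret is $\sqrt{KV/\alpha}$. In the second, the randomness of the regularized policy supplies enough checks. Each improvement then has a fixed but exponentially large cost, and regret stops growing with $K$. Our upper and lower bounds have the same constant in this exponential, which lets us locate both ends of the plateau.

Our contributions concern expected regret in tabular MDPs with $K^{-1/2}\le V\le K$. Bounds are said to match when they agree up to factors polynomial in $H$, $\log K$, and the numbers of states and actions.

- We prove a four-phase lower bound at every temperature. It uses two states, two actions, a uniform prior, and drift fixed in advance.
- We sharpen the analysis of SWOP to $\sqrt{KV/\alpha}$ in the second phase. For $(V/K)^{1/3}\le\alpha\le\min\{V,1\}$, we show that no window does better than this rate.
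- We introduce LWOP (Local-Window Optimistic Prior-Guided Planning), which matches the lower bound in the last two phases for every full-support prior, even under history-dependent drift.

## 2 Related Work

### 2.1 Dynamic regret under a variation budget

Without regularization, $K^{2/3}V^{1/3}$ is the minimax rate for bandits (Besbes et al., 2014) and episodic MDPs (Mao et al., 2021). For drift fixed in advance, it is attainable without knowing $V$ (Wei and Luo, 2021). Our first lower bound adapts the block construction of Besbes et al. Our second hides a change in a poorly explored interval, an idea of Garivier and Moulines (2011) that Wei et al. (2016) repeat across epochs. The new element is that regularization makes some exploration free, so the size of the hidden change must be tuned to the temperature.

### 2.2 Fast rates under KL regularization

In stationary problems, regularization improves sample complexity (Tiapkin et al., 2023; Liu, 2026) and permits logarithmic regret (Zhao et al., 2025). Ji et al. (2026) locate the crossover between $\sqrt{AK}$ and $A/\alpha$ for $A$-armed bandits, and Hong et al. (2026) treat misspecified models. Greedy sampling also has logarithmic regret, with a factor exponential in $1/\alpha$ (Wu et al., 2025). Wang et al. (2026) compare it with optimism across temperatures.

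Lemma A.5(a) below is a version of the squared-residual bound of Zhao et al. Part (b) handles the failures of optimism that drift causes. It applies the exponential factor only to the number of large failures, and leaves the squared error free of it.

### 2.3 Locally adaptive estimation

Linear smoothers are suboptimal under a total-variation constraint (Donoho and Johnstone, 1998). Baby and Wang (2019) prove the online counterpart and attain the forecasting rate that reappears in our last phase. LWOP selects windows by the method of Lepski (1990), which Mazzetto and Upfal (2023) use for learning under drift. Optimism with adaptive windows also appears in rotting bandits (Seznec et al., 2020). We use these tools to find when a regularized agent can reach the forecasting rate, and what it must pay before then.

## 3 Problem Setting

### 3.1 Nonstationary KL-Regularized MDPs

We use the model of Chen, Zhou, and Li (2026). The state space $\Xi$ has at most $S$ elements, and each action set $\Omega(\xi)$ has at most $A$. The prior $\pi_{\rm ref}$ is known and has full support. Episode $k$ has mean rewards $r_h^{(k)}\in[0,1]$ and transitions $P_h^{(k)}$. These may depend on earlier episodes but are fixed when episode $k$ begins.

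The value of a Markov policy is

$$
V_1^{\pi,(k)}(\xi)=\mathbb E^\pi\left[\sum_{h=1}^H \left(r_h^{(k)}(\xi_h,\omega_h)-\alpha\log\frac{\pi_h(\omega_h\mid\xi_h)}{\pi_{\rm ref}(\omega_h\mid\xi_h)}\right)\,\middle|\,\xi_1=\xi\right].
$$

The learner chooses $\hat\pi^k$ from past observations and private randomness. Its dynamic regret is

$$
\mathrm{DynReg}(K)=\sum_{k=1}^K\left(V_1^{\star,(k)}(\xi_1^k)-V_1^{\hat\pi^k,(k)}(\xi_1^k)\right),
$$

where $V^{\star,(k)}$ is the optimal regularized value in episode $k$.

### 3.2 Variation and Rebound

The variation is $V_K=\sum_{k<K}\Delta^{(k)}$, where

$$
\Delta^{(k)}=\max_{h,\xi,\omega}\bigl|r_h^{(k+1)}-r_h^{(k)}\bigr|+H\max_{h,\xi,\omega}\bigl\|P_h^{(k+1)}-P_h^{(k)}\bigr\|_1 .
$$

We also track the **rebound**, the largest amount by which a one-step backup ever rises:

$$
\rho_K=\max_{j\le k}\ \max_{h,\xi,\omega}\ \max_{f\in[0,H]^\Xi}\left\{r_h^{(k)}-r_h^{(j)}+\bigl(P_h^{(k)}-P_h^{(j)}\bigr)^{\!\top} f\right\}.
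$$

It satisfies $0\le\rho_K\le V_K$. Let $\mathfrak E(V,\rho)$ be the class of environments in which $V_K\le V$ and $\rho_K\le\rho$ surely. Taking $\rho=V$ gives the ordinary variation-budget class.

### 3.3 Minimax Regret

We define

$$
\mathcal R^\star(V,\rho)=\sup_{\Xi,\,\Omega,\,\pi_{\rm ref}}\ \inf_{\text{learner}}\ \sup_{\mathfrak E(V,\rho)}\ \mathbb E\,\mathrm{DynReg}(K).
$$

The learner may know $K$, $V$, and $\rho$.

## 4 Prior-Guided Adaptation across Temperatures

### 4.1 The Four-Phase Law

Set

$$
x=\frac{\alpha^3K}{V},\qquad U=H\min\{\rho,1\},\qquad
\Phi=\frac{V}{\alpha^2}\min\left\{x^{2/3},\ x^{1/2},\ x^{1/3}+e^{U/\alpha}\right\}.
$$

**Theorem 4.1 (Informal minimax characterization).** *Let $S,A\ge2$, $\alpha>0$, $K^{-1/2}\le V\le K$, and $(V/K)^{1/3}\le\rho\le V$. Then $\mathcal R^\star(V,\rho)$ equals $\Phi$ up to factors polynomial in $H,S,A,\log K$. These factors do not depend on $\alpha$, $V$, or $\rho$.*

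The choice $\rho=V$ is always allowed and gives the formula in the abstract. Corollary A.4 is the formal statement.

| Phase | Range | Minimax regret | Attained by |
|---|---|---|---|
| I | $x\le1$ | $K^{2/3}V^{1/3}$ | SWOP, $W\approx(K/V)^{2/3}$ |
| II | $1\le x\le e^{2U/\alpha}$ | $\sqrt{KV/\alpha}$ | SWOP, $W\approx\sqrt{K/(\alpha V)}$ |
| III | $e^{2U/\alpha}\le x\le e^{3U/\alpha}$ | $Ve^{U/\alpha}/\alpha^2$ | LWOP |
| IV | $x\ge e^{3U/\alpha}$ | $K^{1/3}V^{2/3}/\alpha$ | LWOP |

Two kinds of drift produce the lower bound. *Fine oscillation* changes a reward by an amount too small to estimate, and accounts for Phases I and IV. *Hidden recovery* lets a neglected branch catch up with the preferred one, and accounts for Phases II and III.

### 4.2 From SWOP to Local Windows

SWOP estimates every state–action pair from the last $W$ episodes. LWOP uses the same optimistic soft planning, but gives each pair at each stage its own window. It selects the longest run of recent visits whose average agrees with the averages of all shorter runs.

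This rule controls errors at all scales at once. With high probability, and up to the factors above, only $\varepsilon^{-2}+V\varepsilon^{-3}$ visits have error larger than $\varepsilon$. Integrating this count gives the forecasting rate. Evaluating it at $\varepsilon=\alpha/H$ gives the plateau.

## 5 Results

The formal bounds answer three questions.

### 5.1 RQ1: How Far Can the Guarantee for SWOP Be Improved?

The original fixed-window bound scales as $K/\sqrt W+WV$. Theorem A.1 improves this to

$$
\min\left\{\frac{K}{\sqrt W},\frac{K}{\alpha W}\right\}+WV .
$$

For $\rho=V$ and $\alpha\le\min\{V,1\}$, the best window therefore gives $\min\{K^{2/3}V^{1/3},\sqrt{KV/\alpha}\}$. Theorem A.2 and Proposition A.3 show that this is tight for SWOP. In this range, SWOP matches the minimax rate through Phase II and falls behind as $x$ grows past $e^{2U/\alpha}$.

### 5.2 RQ2: When Can Any Learner Beat the Square-Root Rate?

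Take $\alpha=1$, $\rho=V\ge1$, and $H\ge\frac12\log K$. This lies in Phase II, so every learner has worst-case regret $\Omega(\sqrt{KV}/\log^3(eHK))$. Hence no general bound of the form $\mathrm{poly}(H,S,A,V,1/\alpha)\,K^{\kappa}$ holds with $\kappa<1/2$.

To see the transition, fix $H,S,A$, take $\rho=V=1$, and let $H/\alpha=\gamma\log K$ for a constant $\gamma>0$. Up to logarithms,

$$
\mathcal R^\star=\begin{cases}K^{1/3},&\gamma\le1/3,\\ K^{\gamma},&1/3\le\gamma\le1/2,\\ K^{1/2},&\gamma\ge1/2.\end{cases}
$$

### 5.3 RQ3: Which Changes Cause the Exponential Cost?

The exponential depends on the drift only through the rebound. If transitions are fixed and rewards never increase, then $\rho_K=0$, and the bound for LWOP becomes $K^{1/3}V^{2/3}/\alpha+V/\alpha^2$. LWOP needs no notice of this structure.

## 6 Conclusion

KL regularization helps a nonstationary learner in two ways, which take effect at different times. Curvature helps once $\alpha^3K/V$ exceeds $1$. Free exploration helps only once it exceeds $e^{2U/\alpha}$. The forecasting rate applies after $e^{3U/\alpha}$, when small estimation errors finally outweigh the cost of missed recoveries.

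## Limitations

The bounds are in expectation, and their polynomial factors in $H,S,A$ and $\log K$ are not tight. The lower bound uses a uniform prior, and particular priors may be easier. The upper bounds in Phases I and II use knowledge of $V$. All results concern the tabular model, not deployed browser agents.

## Appendix A: Minimax Dynamic-Regret Analysis

### A.1 Model, Notation, and Algorithms

Throughout, $\alpha>0$, $K^{-1/2}\le V\le K$, and $0\le\rho\le V$. The quantities $x,U,\Phi$ are those of Section 4.1. The letters $c,C$ denote positive absolute constants. Put

$$
\iota=\log(4HSAK),\quad \beta=4H\sqrt{S\iota},\quad \Gamma=H^3S^2A\iota^2,\quad \psi(y)=\min\{y,y^2/\alpha\},\quad \varepsilon_0=(V/K)^{1/3}.
$$

The range of $V$ gives $K^{-1/2}\le\varepsilon_0\le1$.

**Observations.** For a triple $z=(h,\xi,\omega)$, let $\theta^k(z)=\bigl(r_h^{(k)}(\xi,\omega),P_h^{(k)}(\cdot\mid\xi,\omega)\bigr)$. For any $\theta=(r,P)\in\mathbb R\times\mathbb R^\Xi$, write

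$$
\|\theta\|=|r|+H\|P\|_1,\qquad \theta[f]=r+P^\top f.
$$

Then $\|\theta^{k+1}(z)-\theta^k(z)\|\le\Delta^{(k)}$, and $|\theta[f]|\le\|\theta\|$ for $f\in[0,H]^\Xi$.

Let $k_1<k_2<\cdots$ be the episodes that visit $z$. Visit $t$ yields $Y_t$, the pair consisting of the observed reward in $[0,1]$ and the indicator vector of the next state. Given everything before that outcome, $Y_t$ has mean $\theta^{k_t}(z)$.

**Optimistic soft planning.** At the start of an episode, both algorithms form an estimate $\hat\theta(z)$ and a bonus $b(z)$. Starting from $\widetilde V_{H+1}=0$, they compute

$$
\widetilde Q_h(\xi,\omega)=\min\left\{H-h+1,\ \hat\theta(z)[\widetilde V_{h+1}]+b(z)\right\},
$$

$$
\widetilde V_h(\xi)=\alpha\log\sum_\omega\pi_{\rm ref}(\omega\mid\xi)e^{\widetilde Q_h(\xi,\omega)/\alpha},\qquad
\hat\pi_h=\pi_{\rm ref}\,e^{(\widetilde Q_h-\widetilde V_h)/\alpha}. \tag{1}
$$

A triple with no data receives $\widetilde Q_h=H-h+1$.

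The optimal functions satisfy the same log-sum-exp relation, with $Q_h^\star=\theta^k[V_{h+1}^\star]$ (Geist et al., 2019). A soft value lies between the smallest and largest action value. Hence $\widetilde Q_h,\widetilde V_h,Q_h^\star,V_h^\star$ all lie in $[0,H-h+1]$.

**SWOP.** The estimate averages the $N$ observations of $z$ from the previous $W$ episodes, and $b=2\beta/\sqrt{(N+1)\wedge W}$. Up to an absolute constant, this is the bonus of Chen, Zhou, and Li at confidence level $1/K$.

**LWOP.** Suppose $z$ has $N\ge1$ earlier visits, and let $\bar Y_m$ average the last $m$ of them. Choose

$$
\hat m=\max\left\{m\le N:\ \|\bar Y_m-\bar Y_j\|\le 4\beta/\sqrt j\ \text{ for all }j\le m\right\},
$$

and set $\hat\theta=\bar Y_{\hat m}$ and $b=\beta/\sqrt{\hat m}$.

**The two-branch MDP.** The lower bounds use states and actions $\{0,1\}$, the uniform prior, and initial state $0$. The first action $\omega$ leads to state $\omega$, where the agent stays. Rewards depend only on the stage and the chosen branch.

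### A.2 Main Theoretical Guarantees

**Theorem A.1 (Upper Bounds).** *The following hold for every full-support prior and every environment in $\mathfrak E(V,\rho)$.*

*(i) SWOP with window $1\le W\le K$ satisfies*
$$
\mathbb E\,\mathrm{DynReg}(K)\le CH\Gamma K\,\psi(W^{-1/2})+4HWV.
$$

*(ii) LWOP satisfies*
$$
\mathbb E\,\mathrm{DynReg}(K)\le CH^3\Gamma\,\frac{V}{\alpha^2}\left(x^{1/3}+e^{U/\alpha}\right).
$$

**Theorem A.2 (Lower Bounds).** *Fix any learner on the two-branch MDP.*

*(i) If $\rho\ge\varepsilon_0$, some fixed model sequence in $\mathfrak E(V,\rho)$ gives expected regret at least $cV\alpha^{-2}\min\{x^{2/3},x^{1/3}\}$.*

*(ii) If $u:=\min\{U/\alpha,\frac12\log x\}\ge6$, some fixed model sequence in $\mathfrak E(V,\rho)$ gives expected regret at least $cV\alpha^{-2}e^u/u^3$.*

**Proposition A.3 (Limit of a Single Window).** *Suppose $\alpha\le\min\{\rho,1\}$ and $x\ge1$. For every $1\le W\le K$, some fixed sequence of two-branch MDPs in $\mathfrak E(V,\rho)$ gives SWOP expected regret at least $c\sqrt{KV/\alpha}$.*

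**Corollary A.4 (Minimax Regret).** *If $S,A\ge2$ and $\varepsilon_0\le\rho\le V$, then*
$$
\frac{c\,\Phi}{\log^3(eHK)}\ \le\ \mathcal R^\star(V,\rho)\ \le\ CH^6S^2A\iota^2\,\Phi .
$$

**Proof roadmap.** Section A.3 bounds the regret of one episode by its Bellman residuals. Section A.4 controls those residuals, and Section A.5 sums them. Section A.6 constructs the hard instances. Section A.7 assembles the four phases.

### A.3 Supporting KL-Regularized Bellman Facts

Fix an episode and its initial state. Let $\widehat{\mathbb E}$ denote expectation over a trajectory of $\hat\pi$ in that episode's true MDP. Define the episode regret and the residuals by

$$
G=V_1^\star-V_1^{\hat\pi},\qquad \delta(z)=\theta^k(z)[\widetilde V_{h+1}]-\widetilde Q_h(\xi,\omega).
$$

Write $\delta_h$ for the residual at the triple visited at stage $h$. The true backup lies in $[0,H-h+1]$, so $|\delta|\le H$. For the same reason, clipping $\widetilde Q_h$ can only move $\delta$ toward zero.

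**Lemma A.5 (Regret from Residuals).**

*(a) If $\delta\le D$ at every triple, then*
$$
G\le\widehat{\mathbb E}\,\psi\Bigl(\sum_h(D-\delta_h)\Bigr).
$$

*(b) If $Q_h^\star-\widetilde Q_h\le U$ at every triple, then*
$$
G\le\frac{2H}{\alpha}\,\widehat{\mathbb E}\sum_h\delta_h^2+4\alpha e^{U/\alpha}\,\widehat{\mathbb E}\sum_h\mathbf 1\{\delta_h>\alpha/H\}.
$$

*Proof.* By (1), the penalty paid at stage $h$ is $\widetilde Q_h-\widetilde V_h$. Telescoping gives $V_1^{\hat\pi}=\widetilde V_1+\widehat{\mathbb E}\sum_h\delta_h$. With $g_h=V_h^\star-\widetilde V_h$, this reads

$$
G=g_1-\widehat{\mathbb E}\sum_h\delta_h. \tag{2}
$$

The two soft Bellman recursions also give

$$
e^{g_h(\xi)/\alpha}=\sum_\omega\hat\pi_h(\omega\mid\xi)\,e^{(Q_h^\star-\widetilde Q_h)(\xi,\omega)/\alpha},\qquad Q_h^\star-\widetilde Q_h=\delta+P_h^\top g_{h+1}. \tag{3}
$$

By Jensen's inequality,

$$
e^{(Q_h^\star-\widetilde Q_h)/\alpha}\le e^{\delta/\alpha}\,P_h^\top e^{g_{h+1}/\alpha}. \tag{4}
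$$

For (a), iterating (3) and (4) yields $e^{g_1/\alpha}\le\widehat{\mathbb E}\,e^{\sum_h\delta_h/\alpha}$. Let $Z=\sum_h(D-\delta_h)\ge0$. By (2) and $\log y\le y-1$,

$$
G\le\alpha\log\widehat{\mathbb E}e^{-Z/\alpha}+\widehat{\mathbb E}Z\le\alpha\,\widehat{\mathbb E}\left[e^{-Z/\alpha}-1+Z/\alpha\right]\le\widehat{\mathbb E}\,\psi(Z).
$$

For (b), let $\tau$ be the first stage with $\delta_h>\alpha/H$, or $H+1$ if there is none. Put $X=\sum_{h<\tau}\delta_h$ and $J=\mathbf 1\{\tau\le H\}$. Then $X\le\alpha$.

Iterate (3) again. Use (4) at triples with $\delta\le\alpha/H$, and stop with the bound $e^{U/\alpha}$ at the other triples. This gives

$$
e^{g_1/\alpha}\le\widehat{\mathbb E}\,e^{(X+UJ)/\alpha}\le\widehat{\mathbb E}\,e^{X/\alpha}+e^{1+U/\alpha}\,\widehat{\mathbb E}J.
$$

Since $e^y\le1+y+y^2$ for $y\le1$,

$$
g_1\le\widehat{\mathbb E}X+\widehat{\mathbb E}X^2/\alpha+\alpha e^{1+U/\alpha}\,\widehat{\mathbb E}J.
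$$

Let $Z'=\sum_h|\delta_h|$. Then

$$
X-\sum_h\delta_h\le JZ'\le\alpha J+Z'^2/\alpha,\qquad X^2\le Z'^2\le H\sum_h\delta_h^2 .
$$

Substitute these bounds into (2), and use $e+1\le4$ and $J\le\sum_h\mathbf 1\{\delta_h>\alpha/H\}$. ∎

Part (a) with $D=H$ gives the unconditional bound

$$
G\le\psi(2H^2)\le4H^4\psi(1). \tag{5}
$$

### A.4 Concentration and Window Estimates

Let $\mathcal E_k$ be the event that, for every $z$ and every interval $I$ of visit indices completed before episode $k$,

$$
\Bigl\|\frac1{|I|}\sum_{t\in I}\bigl(Y_t-\theta^{k_t}(z)\bigr)\Bigr\|\le\frac{\beta}{\sqrt{|I|}}.
$$

This event is determined at the start of episode $k$.

**Lemma A.6 (Concentration).** *For every $k$, $\mathbb P(\mathcal E_k^c)\le1/K$.*

*Proof.* The norm is the maximum of at most $2^{S+1}$ linear maps $\phi(r,P)=sr+Hv^\top P$, where $s$ and the entries of $v$ are signs. Each $\phi(Y_t)$ ranges over an interval of length at most $3H$.

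Fix $z$, $I$, and $\phi$. Let $\Sigma$ be the running sum of $\phi(Y_t-\theta^{k_t}(z))$ over $t\in I$, and let $n\le|I|$ count its terms. Whether an outcome enters this sum is decided before it is revealed. Hoeffding's lemma therefore makes $\exp(\lambda\Sigma-9H^2\lambda^2n/8)$ a supermartingale for each $\lambda>0$. Optimizing $\lambda$ gives

$$
\mathbb P\bigl(\Sigma>\beta\sqrt{|I|}\bigr)\le e^{-2\beta^2/(9H^2)}\le(4HSAK)^{-3S}.
$$

A union bound over at most $2^{S+1}HSAK^2$ choices completes the proof. ∎

**Lemma A.7 (Residuals of LWOP).**

*(a) On $\mathcal E_k$, every triple has $\delta\le\rho$ and $Q_h^\star-\widetilde Q_h\le U$.*

*(b) Let $\delta_h^k$ be the residual at the triple visited at stage $h$ of episode $k$. Surely, for all $\varepsilon>0$,*
$$
n(\varepsilon):=\#\left\{(k,h):\ \mathcal E_k\text{ holds and }|\delta_h^k|>\varepsilon\right\}\le C\beta^2HSA\left(\frac1{\varepsilon^2}+\frac V{\varepsilon^3}\right).
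$$

*Proof.* (a) A triple without data has $\delta\le0$. For any other triple, on $\mathcal E_k$, the quantity $\bar Y_{\hat m}[\widetilde V_{h+1}]+b$ is at least an average of past backups $\theta^{k_t}(z)[\widetilde V_{h+1}]$. Each of these is at least $\theta^k(z)[\widetilde V_{h+1}]-\rho$. Hence $\delta\le\rho$.

Backward induction in (3) now gives $Q_h^\star-\widetilde Q_h\le(H-h+1)\rho$. This difference is also at most $H$, so it is at most $U$.

(b) We may assume $\varepsilon\le H$. Set $m=\lceil49\beta^2/\varepsilon^2\rceil\le50\beta^2/\varepsilon^2$ and fix $z$. Call visit $t$ *quiet* if

$$
t>m\qquad\text{and}\qquad\sum_{i=k_{t-m}}^{k_t-1}\Delta^{(i)}\le\frac{\beta}{\sqrt m}.
$$

Each $\Delta^{(i)}$ occurs in at most $m$ of these sums. So at most $m+m^{3/2}V/\beta$ visits are not quiet.

Consider a quiet visit in an episode $k$ where $\mathcal E_k$ holds. For every $j\le m$,

$$
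\|\bar Y_j-\theta^k(z)\|\le\frac\beta{\sqrt j}+\frac\beta{\sqrt m}\le\frac{2\beta}{\sqrt j}.
$$

Thus $m$ passes the selection test, and $\hat m\ge m$. The test for $\hat m$ at $j=m$ then gives $\|\bar Y_{\hat m}-\theta^k(z)\|\le6\beta/\sqrt m$. Including the bonus, $|\delta(z)|\le7\beta/\sqrt m\le\varepsilon$.

Only visits that are not quiet can therefore be counted in $n(\varepsilon)$. Summing over at most $HSA$ triples proves (b). ∎

### A.5 Proof of the Upper Bounds

By (5) and Lemma A.6, episodes in which $\mathcal E_k$ fails contribute at most $4H^4\psi(1)$ to expected regret. Both stated bounds absorb this amount, because $K\psi(W^{-1/2})\ge\psi(1)$ and $K^{1/3}V^{2/3}\ge1$.

In the other episodes we apply Lemma A.5. The model, the policy, and $\mathcal E_k$ are all determined when the episode starts. By the tower property, we may replace $\widehat{\mathbb E}$ by evaluation along the realized trajectory.

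*Proof of Theorem A.1(i).* Let $D_k=\sum_{j=\max\{1,k-W\}}^{k-1}\Delta^{(j)}$, so that $\sum_kD_k\le WV$. On $\mathcal E_k$, a triple with $N\ge1$ has

$$
\|\hat\theta-\theta^k\|\le\beta/\sqrt N+D_k\le b+D_k.
$$

A triple with $N=0$ has $-b\le\delta\le0$. In both cases $-2b-D_k\le\delta\le D_k$.

Let $B_k$ be the sum of the bonuses along trajectory $k$. For $y,y'\ge0$, considering which of the two is larger shows $\psi(y+y')\le4\psi(y)+2y'$. Lemma A.5(a) therefore bounds the episode's regret by

$$
\widehat{\mathbb E}\,\psi(2B_k+2HD_k)\le16\,\widehat{\mathbb E}\,\psi(B_k)+4HD_k.
$$

To sum the bonuses we use the block count of Chen, Zhou, and Li. Divide the episodes into at most $2K/W$ blocks of length at most $W$. At the $j$th visit to a triple within a block, $(N+1)\wedge W\ge j$. Hence

$$
\sum_kB_k^2\le H\cdot\frac{2K}{W}\cdot HSA\cdot4\beta^2(1+\log W)\le\frac{CH\Gamma K}{W}.
$$

By Cauchy–Schwarz, $\sum_kB_k\le K\sqrt{CH\Gamma/W}$. Together these give $\sum_k\psi(B_k)\le CH\Gamma K\psi(W^{-1/2})$. ∎

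*Proof of Theorem A.1(ii).* By Lemma A.7(a), Lemma A.5(b) applies on $\mathcal E_k$. For its first term, Lemma A.7(b) gives

$$
\begin{aligned}
\sum_{k,h}\mathbf 1_{\mathcal E_k}(\delta_h^k)^2
&\le KH\varepsilon_0^2+\int_{\varepsilon_0}^H2\varepsilon\,n(\varepsilon)\,d\varepsilon\\
&\le KH\varepsilon_0^2+C\beta^2HSA\left(\log\frac H{\varepsilon_0}+\frac V{\varepsilon_0}\right)\le C\Gamma K^{1/3}V^{2/3}.
\end{aligned}
$$

If $V\le\alpha/H$, the second term vanishes, because $\delta\le\rho\le V$. Otherwise, Lemma A.7(b) gives $n(\alpha/H)\le CH^3\Gamma V/\alpha^3$. The total is at most

$$
CH\Gamma\,\frac{K^{1/3}V^{2/3}}{\alpha}+CH^3\Gamma\,\frac{Ve^{U/\alpha}}{\alpha^2}.
$$

Finally, $K^{1/3}V^{2/3}/\alpha=V\alpha^{-2}x^{1/3}$. ∎

### A.6 Proof of the Lower Bounds

Let $R_0,R_1$ be the total mean rewards of the two branches. Let $p_k$ be the probability with which $\hat\pi^k$ chooses branch $1$. Later actions can only add KL cost, so the regret of episode $k$ is at least

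$$
\alpha\,\mathrm{kl}(p_k,p^\star),\qquad p^\star=\frac1{1+e^{(R_0-R_1)/\alpha}}, \tag{6}
$$

where $\mathrm{kl}$ is the Bernoulli relative entropy. If $|R_0-R_1|=y$, then

$$
\alpha\,\mathrm{kl}(\tfrac12,p^\star)=\alpha\log\cosh\frac{y}{2\alpha}\ge c\,\psi(y). \tag{7}
$$

We also use

$$
\mathrm{kl}\left(\tfrac{1-d}2,\tfrac{1+d}2\right)=d\log\tfrac{1+d}{1-d}\le3d^2\qquad(0\le d\le\tfrac12). \tag{8}
$$

Finally, if $0<d\le V$ and $1\le M\le\lceil V/(3d)\rceil$, then

$$
(2M-1)d\le V. \tag{9}
$$

This is immediate for $M=1$. For $M\ge2$, it follows from $2M-1\le3(M-1)<V/d$.

#### A.6.1 Fine Oscillation

*Proof of Theorem A.2(i).* Divide the episodes into blocks of length $L=\lceil\varepsilon_0^{-2}\rceil\le2\varepsilon_0^{-2}$, with the last block possibly shorter. Give each block an independent uniform sign $\sigma$.

At stage $1$, branch $0$ pays $1/2$, and branch $1$ pays a Bernoulli reward with mean $1/2+\sigma\varepsilon_0/8$. All later rewards are zero. Every sign sequence has variation at most $(K/L)\varepsilon_0/4\le V$ and rebound at most $\varepsilon_0/4\le\rho$.

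Fix an episode $k$ and the signs of all other blocks. By (8) and the chain rule, the two laws of the learner's history have relative entropy at most $3L(\varepsilon_0/4)^2\le3/8$. Pinsker's inequality gives

$$
\mathbb P_+(p_k\le\tfrac12)+\mathbb P_-(p_k>\tfrac12)\ge\tfrac12.
$$

On each of these events, under the corresponding sign, (6) and (7) give regret at least $c\psi(\varepsilon_0)$. Summing over $k$ and averaging over signs, some sign sequence has expected regret at least

$$
cK\psi(\varepsilon_0)=cV\alpha^{-2}\min\{x^{2/3},x^{1/3}\}.\qquad∎
$$

#### A.6.2 Hidden Recovery

*Proof of Theorem A.2(ii).* Set

$$
d=\frac{\alpha u}{H}\le\min\{\rho,1\},\qquad p=e^{2-u}<\frac1{50},\qquad \nu=\frac1{24}\max\left\{1,\frac1{Hd^2}\right\}.
$$

Branch $0$ always pays $(1+d)/2$ at each stage. Branch $1$ pays independent Bernoulli rewards under one of two models.

- In the **dormant** model, their mean is $(1-d)/2$, so $p^\star\le e^{-u}$.
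- In the **recovered** model, their mean is $(1+d)/2$, so $p^\star=1/2$.

A switch between the models costs variation $d$. Any sequence of them has rebound at most $d$. Define

$$
M=\min\left\{K,\left\lceil\frac V{3d}\right\rceil\right\},\qquad T=\left\lfloor\frac KM\right\rfloor,\qquad L=\min\left\{T,\left\lfloor\frac\nu p\right\rfloor\right\}.
$$

Since $\nu/p>2$, all three are positive integers.

We construct $M$ consecutive epochs of length $T$, one at a time. Suppose the models in earlier epochs are fixed. Let $\mathbb P_0$ be the law of the interaction when the current epoch is entirely dormant. Choose $\lfloor T/L\rfloor$ disjoint intervals of length $L$ in this epoch. They cover at least $T/2$ episodes. For each such interval $I$, put $\bar p_I=L^{-1}\sum_{k\in I}p_k$.

*Case 1: $\mathbb E_0\bar p_I>p$ for every $I$.* Keep the epoch dormant. We have

$$
\mathrm{kl}(p,p^\star)\ge p\log(p/p^\star)-p\ge p.
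$$

The function $\mathrm{kl}(\cdot,p^\star)$ is convex, and it increases above $p^\star$. By (6), the epoch has expected regret at least $\alpha Tp/2$.

*Case 2: $\mathbb E_0\bar p_I\le p$ for some $I$.* Use the recovered model on this interval, and call the resulting law $\mathbb P_1$. Under $\mathbb P_0$, the expected number of visits to branch $1$ during $I$ is at most $pL\le\nu$. The laws of the history through the end of $I$, including the learner's randomness, are then within total variation $1/4$:

- If $\nu\le1/4$, couple the two runs until branch $1$ is first visited during $I$. They differ with probability at most $\nu$.
- If $\nu>1/4$, then $d<1/2$ and $\nu=1/(24Hd^2)$. By (8), $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le3Hd^2\nu=1/8$, and Pinsker's inequality applies.

Consequently $\mathbb E_1\bar p_I\le p+1/4\le3/8$. By (6) and convexity, the expected regret on $I$ is at least $\alpha L\,\mathrm{kl}(3/8,1/2)\ge\alpha L/32$.

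After $I$, return to the dormant model, unless this is the last epoch. In the last epoch, make no further change through episode $K$.

The completed sequence has at most $2M-1$ switches, so by (9) it lies in $\mathfrak E(V,\rho)$. Later choices do not affect earlier regret, and every episode has nonnegative regret. Moreover,

$$
MT\ge\frac K2,\qquad ML\ge\min\left\{\frac K2,\frac{V\nu}{6dp}\right\}.
$$

The total expected regret is therefore at least

$$
\alpha M\min\left\{\frac{Tp}2,\frac L{32}\right\}\ge c\min\left\{\alpha Kp,\ \frac{\alpha V\nu}{dp}\right\}.
$$

Since $x\ge e^{2u}$, the first term satisfies

$$
\alpha Kp\ge\frac V{\alpha^2}\,xe^{-u}\ge\frac V{\alpha^2}\,e^u.
$$

The second satisfies

$$
\frac{\alpha V\nu}{dp}\ge\frac{\alpha Ve^{u-2}}{24Hd^3}=\frac V{\alpha^2}\cdot\frac{H^2e^{u-2}}{24u^3}.\qquad∎
$$

#### A.6.3 The Limit of a Single Window

*Proof of Proposition A.3.* Let all rewards be deterministic and equal to $1$, except that branch $1$ pays $1-y_k$ at stage $1$. Then SWOP's action values at every stage $h\ge2$ equal $H-h+1$. At stage $1$,

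$$
\widetilde Q_1(0,0)=H,\qquad \widetilde Q_1(0,1)=H-(\bar y-b)_+,
$$

where $\bar y$ averages $y_j$ over the window's visits to branch $1$, and is $0$ if there are none. Put $w=\sqrt{K/(\alpha V)}=\sqrt x/\alpha^2\ge1$.

*Case 1: $W\le100w$.* Take $y_k=y:=(100w)^{-1/2}\le\alpha$ for all $k$. Since $b\ge W^{-1/2}\ge y$, SWOP always has $p_k=1/2$. By (7), its regret is at least $cKy^2/\alpha$, which is a constant multiple of $\sqrt{KV/\alpha}$.

*Case 2: $W>100w$.* Let $\ell=\lceil w\rceil$, so that $K\ge W>50\ell$. Use

$$
M=\min\left\{\left\lceil\frac V{3\alpha}\right\rceil,\left\lfloor\frac K{16\ell}\right\rfloor\right\}
$$

periods. Each has $15\ell$ *clean* episodes with $y_k=0$, followed by $\ell$ *degraded* episodes with $y_k=\alpha$. Make no change after the last period. By (9), this sequence lies in $\mathfrak E(V,\rho)$.

Fix a degraded episode $k$ within these periods. Suppose its window contains $n_c$ clean and $n_d$ degraded episodes. If the window starts at episode $1$, then $n_d\le n_c/15$. Otherwise $n_d\le W/16+\ell<W/9$. In both cases $n_d\le n_c/8$.

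Because $\bar y\le\alpha$, every episode chooses branch $1$ with probability at least $1/(1+e)>1/4$. The number of clean visits to branch $1$ in the window thus has mean at least $n_c/4$ and never exceeds $n_c$. So it is at least $n_c/8$ with probability at least $1/8$.

On that event $\bar y\le\alpha/2$. Hence $p_k\ge1/(1+e^{1/2})$, whereas $p^\star=1/(1+e)$. By (6), episode $k$ has expected regret at least $c\alpha$. The total is at least $c\alpha M\ell$, and

$$
\alpha M\ell\ge\min\left\{\frac{Vw}3,\frac{\alpha K}{32}\right\}\ge\frac1{32}\sqrt{\frac{KV}\alpha},
$$

where the last step uses $x\ge1$. ∎

### A.7 From the Formal Bounds to the Four-Phase Law

*Proof of Corollary A.4.* For the upper bound, consider three ranges.

1. If $x\le1$, then $\Phi=K^{2/3}V^{1/3}$. Apply Theorem A.1(i) with $W=\lceil(K/V)^{2/3}\rceil\le K$.

2. If $1<x\le e^{2U/\alpha}$, then $\Phi=\sqrt{KV/\alpha}$. Take $W=\lceil\sqrt{K/(\alpha V)}\rceil$. This is at most $K$, because $\sqrt{K/(\alpha V)}=(K/V)^{2/3}x^{-1/6}$. It gives $K/(\alpha W)+WV\le2\Phi+V$. In this range $\alpha^3\le x\le e^{2H/\alpha}$, which forces $\alpha\le2H$. Hence $V\le\sqrt{KV}\le\sqrt{2H}\,\Phi$, and Theorem A.1(i) suffices.

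3. If $x>e^{2U/\alpha}$, then $x^{1/3}+e^{U/\alpha}\le2x^{1/2}\le2x^{2/3}$. Theorem A.1(ii) gives the bound $CH^3\Gamma\Phi$.

For the lower bound, Theorem A.2(i) settles $x\le1$. When $x>1$,

$$
\Phi\le\frac V{\alpha^2}\left(x^{1/3}+e^u\right),\qquad u=\min\left\{\frac U\alpha,\frac12\log x\right\}.
$$

If $u<6$, Theorem A.2(i) again suffices. If $u\ge6$, then $\alpha\le U\le H\min\{V,1\}$. This gives $x\le H^3K$, and so $u\le\frac32\log(eHK)$. The larger of the two bounds in Theorem A.2 is then at least $c\Phi/\log^3(eHK)$. ∎
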